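# Two Matrices Are Enough: Hardness of Joint Diagonalization and of Learning a Shared Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods fit one orthonormal representation to several matrices at once. For a single symmetric matrix, or a commuting symmetric family, an eigendecomposition gives the best fit. For two symmetric matrices that do not commute, the problem has been handled by local search for decades, and its complexity has remained undetermined. We prove that approximate joint diagonalization of two real symmetric matrices is NP-hard to approximate within an absolute constant factor. The same holds for the Frobenius distance to the normal matrices, real or complex. We then prove the corresponding result for the best rank-$k$ subspace shared by two symmetric matrices, and for the best fit $\Phi P\Phi^\top$ to one nonsymmetric matrix. All of these follow from one construction, which shows that it is robustly hard to tell whether a well-conditioned nonsymmetric matrix has many orthonormal eigenvectors. The shared-subspace reduction starts from the trace objective used to analyze action-conditional self-predictive learning. As consequences, the problems of fitting common principal components to two groups, and a tied low-rank model to a Markov chain, have no polynomial-time approximation scheme unless P = NP.

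## 1 Introduction

A representation often has to serve several views of the same data. Given matrices $T_1,\dots,T_m$, one seeks an encoder $\Phi$ with orthonormal columns and predictors $P_a$ such that $T_a\approx\Phi P_a\Phi^\top$. With a square encoder and diagonal predictors, this is *joint diagonalization*. It underlies source separation (Cardoso and Souloumiac, 1996; Belouchrani et al., 1997), moment methods (Kuleshov et al., 2015) and common principal components (Flury, 1984). With a narrow encoder and unrestricted predictors, it is the *shared subspace* problem. This includes DEDICOM (Harshman, 1978), the relational model RESCAL (Nickel et al., 2011) and common component analysis (Wang et al., 2011).

Both problems are easy for one symmetric matrix, and the next case is already unresolved. Joint diagonalization of two Hermitian matrices is the nearest normal matrix problem, studied at least since Causey (1964). Its algorithms come with local guarantees and a sufficient test for optimality (Gabriel, 1979; Ruhe, 1987). Hardness results for tensors (Hillar and Lim, 2013) let the number of matrices grow, so they do not apply. To our knowledge, neither a polynomial-time algorithm nor NP-hardness was known for either problem with two matrices.

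Our starting point for the shared subspace problem is the analysis of self-predictive reinforcement learning by Khetarpal et al. (2024). They identify the model fit above with a trace objective, bound that objective by the second moment $\sum_aT_a^2$, and compare objectives by splitting a second moment into a squared mean and a variance. Under their assumption of common eigenvectors, the bound is attained. We use this bound where it need not be attained. The remainder is then a sum of squares, and we choose the matrices so that it measures the violation of a hard constraint.

We first construct that constraint. Theorem 1 shows that it is hard to distinguish a matrix with many orthonormal eigenvectors from one that is far from having them. Theorem 2 transfers this to joint diagonalization of two matrices and to the nearest normal matrix. Theorem 3 transfers it to the shared subspace problem. Each problem is strongly NP-hard and has no polynomial-time approximation scheme unless P = NP. Section 6 gives consequences for likelihood maximization and for models of dynamics.

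## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $[X,Y]=XY-YX$. A projection $\Pi$ is always real and orthogonal, and $\Pi^\perp=I-\Pi$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Joint diagonalization.** For real symmetric $T_1,T_2$, define
$$\mathrm{JD}(T_1,T_2)=\min_{\Phi\text{ orthogonal},\ P_a\text{ diagonal}}\ \sum_{a=1}^2\|T_a-\Phi P_a\Phi^\top\|^2 .$$
This is the smallest total off-diagonal energy in a common basis. It is also the squared distance to the commuting symmetric pairs. For $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $\mathrm{ND}_{\mathbb F}(T)$ be the minimum of $\|T-N\|^2$ over matrices $N$ with entries in $\mathbb F$ and $NN^*=N^*N$.

**Shared subspaces.** For real $n\times n$ matrices $T_a$, define
$$\mathrm{SS}_k(T_1,\dots,T_m)=\min_{\Phi^\top\Phi=I_k,\ P_a}\ \sum_a\|T_a-\Phi P_a\Phi^\top\|^2 .$$
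The best predictor is $P_a=\Phi^\top T_a\Phi$. Hence $\mathrm{SS}_k=\sum_a\|T_a\|^2-\max_\Pi f_T(\Pi)$, where $\Pi$ ranges over rank-$k$ projections and
$$f_T(\Pi)=\sum_a\|\Pi T_a\Pi\|^2$$
is the *trace objective*.

**Gap-hardness.** Call a quantity $v$ *gap-hard* if the following is NP-hard for some constants $C,\gamma>0$. Given rational matrices of order $n$ and operator norm at most $C$, and a rational $\tau$, distinguish $v\le\tau$ from $v\ge\tau+\gamma n$.

Each residual above lies in $[0,mC^2n]$, as does the explained energy $\sum_a\|T_a\|^2-v$. So for $m\le2$, gap-hardness makes both NP-hard to approximate within a factor $1+\varepsilon_0$, for an absolute $\varepsilon_0>0$.

### 2.1 The Trace Objective and Two Imported Results

The following identity is the second-moment bound of Khetarpal et al. (2024), with its remainder kept.

**Lemma 1 (Second Moment).** *Suppose each $T_a$ is symmetric or skew-symmetric, and let $\Sigma=\sum_aT_a^\top T_a$. Then*
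$$f_T(\Pi)=\operatorname{Tr}(\Pi\Sigma)-\tfrac12\sum_a\|[\Pi,T_a]\|^2 .$$

For a commuting symmetric family, the common eigenvectors that are largest for $\Sigma$ maximize the first term and make the second vanish. In general the two terms compete.

Our proofs use two published theorems.

**Fact 1 (Gap Coloring; Petrank, 1994; Feige et al., 2002).** *For some $\gamma_0>0$, it is NP-hard to distinguish two kinds of 5-regular graph on $\nu$ vertices. A YES graph is 3-colorable. In a NO graph, every 3-coloring has at least $\gamma_0\nu$ monochromatic edges.*

**Fact 2 (Expansion; Selberg, 1965; Lubotzky, 1994).** *There is an absolute constant $\kappa$ with the following property. Let $p$ be prime, and let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. In any unitary representation of $\mathrm{SL}_2(\mathbb F_p)$, every vector $x$ is within $\kappa\max_r\|g_rx-x\|$ of an invariant vector.*

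## 3 Understanding Orthonormal Eigenvectors

### 3.1 The Defect

Let $K$ be a real $n\times n$ matrix. A projection satisfies $K\Pi=\Pi K^\top$ exactly when $\Pi^\perp K\Pi=0$ and $\Pi K\Pi$ is symmetric. Equivalently, its range has an orthonormal basis of eigenvectors of $K$.

We need an approximate version that also allows complex matrices. For $V\in\mathbb C^{n\times n}$, define
$$\operatorname{def}(V)=\max\left\{\frac{\|KV-VK^\top\|}{\sqrt n},\ \ \frac{\|V+V^*-2V^*V\|}{\sqrt n},\ \ \frac13-\frac{\operatorname{Re}\operatorname{Tr}V}{n}\right\}.$$
The middle term vanishes exactly when $2V-I$ is unitary, and in particular for projections. A set of $n/3$ real orthonormal eigenvectors therefore gives a matrix of defect zero.

### 3.2 Comparing Subspaces with Colorings

To encode a graph, we must stop a subspace from mixing different vertices. Giving each vertex its own eigenvalue would do this, but the gap would shrink as the graph grows. We instead give each vertex $d$ coordinates and use three matrices of norm one. All proofs are in Appendix C.

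**Lemma 2 (Rigidity).** *Given $\nu$, one can construct in time polynomial in $\nu$ an integer $d=O(\nu)$ and signed permutation matrices $G_1,G_2,G_3$ of order $\ell=\nu d$ with two properties.*

1. *They commute with every matrix in $\mathcal D=\{\operatorname{diag}(x)\otimes I_d:x\in\mathbb C^\nu\}$.*
2. *Every $X\in\mathbb C^{\ell\times\ell}$ is within $O(\max_r\|[X,G_r]\|)$ of $\mathcal D$.*

Fix a 5-regular graph with adjacency matrix $A$. Put $n=12\ell$, and index twelve blocks of size $\ell$ by a layer $\alpha\in\{0,1,2,3\}$ and a color $i\in\{1,2,3\}$. Define links between layers by
$$R_{\alpha\alpha}=R_{0\alpha}=I,\qquad R_{12}=G_1,\qquad R_{13}=G_2,\qquad R_{23}=G_3,\qquad R_{\beta\alpha}=R_{\alpha\beta}^\top .$$
Let $W$ be the symmetric matrix with blocks
$$W_{(\alpha,i),(\beta,j)}=\begin{cases}R_{\alpha\beta}&\text{if }i\ne j,\\ A\otimes I_d&\text{if }i=j\text{ and }\{\alpha,\beta\}=\{0,1\},\\ 0&\text{otherwise.}\end{cases}$$
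Finally, set
$$\Gamma=I+\tfrac1{26}W,\qquad H=\Gamma^{1/2},\qquad \Lambda=\bigoplus_{\alpha,i}(3\alpha+i)I_\ell,\qquad K=H\Lambda H^{-1}.\tag{1}$$
The operator norms of the blocks in each block row of $W$ sum to at most $8+5=13$. So $\Gamma$ has spectrum in $[\frac12,\frac32]$, and $\|K\|_{\rm op}\le12\sqrt3\le21$.

**Theorem 1 (Orthonormal Eigenvectors).** *There is an absolute constant $\delta_0\in(0,1]$ such that the matrix $K$ in (1) satisfies the following.*

1. *For a YES graph, some projection $\Pi$ of rank $n/3$ has $K\Pi=\Pi K^\top$.*
2. *For a NO graph, every $V\in\mathbb C^{n\times n}$ has $\operatorname{def}(V)\ge\delta_0$.*

> **Key Insight.** The angles between the eigenspaces of one nonsymmetric matrix can store a graph. Twelve eigenspaces suffice, and selecting many orthogonal eigenvectors then amounts to coloring the graph.

## 4 Joint Diagonalization of Two Matrices

We treat a pair of symmetric matrices as the single matrix $T_1+\mathrm iT_2$, which is normal exactly when the pair commutes. The two off-diagonal corners of a normal matrix have equal Frobenius norm. Fitting one corner to $2B$ and the other to $0$ therefore costs as much as fitting a single matrix to both targets.

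**Lemma 3 (Variance Relation).** *Let $N$ be normal, with four $n\times n$ blocks. For every $B$,*
$$\underbrace{\tfrac12\left(\|N_{12}-2B\|^2+\|N_{21}\|^2\right)}_{\text{second moment}}=\underbrace{\|N_{12}-B\|^2}_{\text{squared mean}}+\underbrace{\|B\|^2}_{\text{variance}} .$$

The block $N_{21}$ is absent from the right side, so it can hold a solution at no cost. For a large constant $M$, let
$$T=\begin{pmatrix}K&2MI\\ M^{-2}I&K^\top\end{pmatrix}.\tag{2}$$
Given a normal $N$, define $V$ by $N_{21}^*=M(2V-I)$. Expanding the lower corner and applying Lemma 3 with $B=MI$ gives
$$\|T-N\|^2=\tau_0+\mathcal E(N)+\frac4M\Big(\frac n3-\operatorname{Re}\operatorname{Tr}V\Big),\tag{3}$$
where
$$\tau_0=\Big(2M^2+\frac1{M^4}+\frac2{3M}\Big)n,\qquad \mathcal E(N)=\|N_{11}-K\|^2+\|N_{22}-K^\top\|^2+2\|N_{12}-MI\|^2 .$$
When $\mathcal E(N)$ is small, normality makes the first two terms of $\operatorname{def}(V)$ small. The last term of (3) controls the third.

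**Theorem 2 (Joint Diagonalization).** *The quantity $\mathrm{JD}(T_1,T_2)$ is gap-hard for pairs of real symmetric matrices. Both $\mathrm{ND}_{\mathbb R}(T)$ and $\mathrm{ND}_{\mathbb C}(T)$ are gap-hard for real matrices $T$.*

Appending zero matrices extends the first statement to every fixed number $m\ge2$ of matrices.

## 5 Learning a Shared Subspace

By Lemma 1, the trace objective is a linear term minus commutator penalties. We first show hardness when the linear term can be chosen freely, and then show how to supply that term. A sign $s\in\{1,-1\}$ lets us treat symmetric and skew-symmetric second matrices together.

### 5.1 Commutator Penalties

Let $\theta=\delta_0^2/442$ and let $\mu$ be a large constant. Define
$$L=K^\top K-KK^\top+\theta\big(2K^\top K-K^2-(K^\top)^2\big)$$
and, with blocks indexed by $0,1,2$,
$$A_1=\mu^2\begin{pmatrix}0&0&0\\0&I&0\\0&0&2I\end{pmatrix},\qquad A_2=\begin{pmatrix}0&\mu I&\mu I\\ s\mu I&0&K\\ s\mu I&sK^\top&0\end{pmatrix}.$$
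For a projection $\Pi$ on $\mathbb R^{3n}$, put
$$g(\Pi)=\tfrac12\|[\Pi,A_1]\|^2+\tfrac12\|[\Pi,A_2]\|^2+\operatorname{Tr}(\Pi_{00}L).$$

**Lemma 4 (Penalized Objective).** *There are absolute constants $\mu,\gamma_1>0$ such that the following holds. For a YES graph, some rank-$n$ projection has $g(\Pi)=0$. For a NO graph, every rank-$n$ projection has $g(\Pi)>\gamma_1n$.*

### 5.2 Supplying the Linear Term

**Lemma 5 (Linear Terms).** *Let $A_1,B$ be symmetric and $A_2^\top=sA_2$, all of order $q$ and operator norm at most $C$. Set*
$$T_1=\begin{pmatrix}MI&0\\0&A_1\end{pmatrix},\qquad T_2=\begin{pmatrix}0&B\\ sB&A_2\end{pmatrix}.$$
*If $M$ is large enough in terms of $C$, then for every $k\le q$,*
$$0\le\max_{\operatorname{rank}\widehat\Pi=q+k}f_T(\widehat\Pi)-\max_{\operatorname{rank}\Pi=k}\Big[qM^2+f_A(\Pi)+2\operatorname{Tr}(\Pi B^2)\Big]\le O_C(q/M^2).$$

**Theorem 3 (Shared Subspace).** *With $k$ part of the input, $\mathrm{SS}_k(T_1,T_2)$ is gap-hard for pairs of real symmetric matrices, and $\mathrm{SS}_k(T)$ is gap-hard for a single real matrix.*

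The second statement also applies to optimal mode decomposition (Wynn et al., 2013). That method minimizes $\|Y-\Phi P\Phi^\top X\|^2$, which is $\mathrm{SS}_k(Y)$ when $X=I$.

> **Key Insight.** With separate left and right encoders, the singular value decomposition gives the best rank-$k$ model of a matrix. Requiring the two encoders to be equal makes the problem hard to approximate.

## 6 Two Consequences: Likelihood and Dynamics

### 6.1 Fitting Covariances

Flury's common principal components model describes Gaussian groups whose covariances share an eigenbasis. For two groups of equal size with sample covariances $C_1,C_2\succ0$, maximum likelihood amounts to computing
$$\mathrm{CPC}(C_1,C_2)=\min_{\Phi\text{ orthogonal}}\ \sum_{a=1}^2\Big[\sum_j\log(\Phi^\top C_a\Phi)_{jj}-\log\det C_a\Big].$$

**Corollary 1 (Common Principal Components).** *$\mathrm{CPC}$ is gap-hard, even when both covariances have spectrum in $[\frac12,\frac32]$.*

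On these inputs $0\le\mathrm{CPC}=O(n)$, so this again rules out an approximation scheme unless P = NP.

### 6.2 Fitting Transition Matrices

**Corollary 2 (Latent Dynamics).** *For some $\varepsilon_0>0$, it is NP-hard to approximate $\mathrm{SS}_k$ within a factor $1+\varepsilon_0$ for one doubly stochastic matrix. The same holds for two symmetric doubly stochastic matrices.*

The spectral description of the optimal representation in Khetarpal et al. (2024) assumes symmetric dynamics with common eigenvectors. Corollary 2 shows that maximizing the trace objective becomes NP-hard with one nonsymmetric transition matrix, or with two symmetric ones that need not commute.

## 7 Discussion

**In summary,** joint diagonalization and the shared subspace problem become hard at the smallest input that an eigendecomposition does not solve. Both are strongly NP-hard for two symmetric matrices, and neither has an approximation scheme unless P = NP. The same holds for the nearest normal matrix and for the tied low-rank fit of one matrix.

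**Limitations and future work.** These are worst-case results. The constant $\varepsilon_0$ is small, and we have not determined the optimal approximation ratios. Appendix B recalls why a factor of two is achievable for several of the objectives. We also leave open whether the exact decision problems belong to NP.

# Appendix

## A Related Work

**Joint diagonalization.** The standard algorithms use Jacobi rotations (Bunse-Gerstner et al., 1993; Cardoso and Souloumiac, 1996). Li et al. (2018) prove that variants of them converge to stationary points. He and Kressner (2022) give a randomized method whose error is within a factor of optimal that is polynomial in the dimension.

**Nearest normal matrices.** Higham (1989) surveys the problem. Gabriel (1979) and Ruhe (1987) describe its stationary points through a Hermitian Lagrange multiplier. Lemma 3 can be read as their Lagrangian identity for a multiplier with two eigenvalues. The equality of corner norms on which it rests is classical; see Bhatia and Choi (2006).

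**Shared subspaces.** Kiers et al. (1990) give a monotone local algorithm for one nonsymmetric matrix. Wang et al. (2011) study the second-moment relaxation for covariance matrices. For fixed $k$ and $m$, the problem involves a bounded number of quadratic forms, so the polynomial-time methods of Grigoriev and Pasechnik (2005) apply. Rank-one tensor hardness (Hillar and Lim, 2013) lets $m$ grow, whereas our reduction fixes $m$ and lets $k$ grow.

**Hardness over orthogonal matrices.** The closest result we know is arXiv:2612.46844. It proves strong NP-hardness for a different objective, a trace built from two nonsymmetric matrices and maximized over the orthogonal group. Peregudin (2026) finds approximation thresholds for common-subspace objectives based on determinants.

**Expanders.** Applying Cayley graph expansion to conjugation is the quantum expander idea, as in Harrow (2008). Pisier (2014) constructs large families of mutually separated quantum expanders, and Lemma 2 is an explicit variant suited to our reduction. Representing a coloring by one triangle of choices per vertex is the classical reduction from coloring to independent set.

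## B Additional Intuition on Theory

**Why two matrices can encode a choice.** If $K$ and the small corner are removed from (2), every matrix $M\left(\begin{smallmatrix}0&I\\U&0\end{smallmatrix}\right)$ with $U$ unitary is a nearest normal matrix. Adding $K$ raises the cost of most of these solutions. The choice $U=2\Pi-I$ escapes the increase, to leading order, when $K\Pi=\Pi K^\top$. The small corner then rewards the rank of $\Pi$.

**What can be approximated.** In the setting of Lemma 1, the residual of a projection is
$$\operatorname{Tr}(\Pi^\perp\Sigma)+\sum_a\|\Pi^\perp T_a\Pi\|^2 .$$
This lies between $\operatorname{Tr}(\Pi^\perp\Sigma)$ and twice that value. So the top eigenvectors of $\Sigma$ approximate $\mathrm{SS}_k$ within a factor of two, as in the higher-order SVD (De Lathauwer et al., 2000). A nonsymmetric matrix is covered by splitting it into its symmetric and skew parts.

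For two symmetric matrices, optimizing each one alone and keeping the better answer attains half of the optimal explained energy, in either problem. Constant-factor hardness is therefore the strongest kind possible for these objectives.

## C Proofs

### C.1 Proofs of Section 2: Preliminaries

**Proof of Lemma 1.** We have
$$\operatorname{Tr}(\Pi T_a^\top T_a)=\|T_a\Pi\|^2=\|\Pi T_a\Pi\|^2+\|\Pi^\perp T_a\Pi\|^2 .$$
Also $[\Pi,T_a]=\Pi T_a\Pi^\perp-\Pi^\perp T_a\Pi$. These two terms are orthogonal, and they have equal norm because $T_a^\top=\pm T_a$. Summing over $a$ gives the identity. ∎

**Finite precision.** Our instances involve matrices $(I+X)^{\pm1/2}$ with $\|X\|_{\rm op}\le\frac12$. Their binomial series converge geometrically, so all entries and thresholds can be computed to inverse-polynomial accuracy in polynomial time. We take all absolute constants to be rational.

In a final instance of order $n'$, replace each entry by a multiple of $1/n'$ at distance at most $1/n'$, preserving symmetry where required. Each matrix moves by at most $1$ in Frobenius norm. The square roots of JD, ND and SS are distances to fixed sets containing zero. So these quantities change by $O(\sqrt{n'})$, which is negligible against a gap of order $n'$. Graphs of bounded size can be handled by exhaustive search. We therefore work with exact real entries below.

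Multiplying the rounded instance by $n'$ gives integers of size $O(n')$. This proves the claims of strong NP-hardness.

### C.2 Proofs of Section 3: Orthonormal Eigenvectors

#### C.2.1 Proof of Lemma 2

Let $h$ be the least power of two with $h\ge\max(\nu+1,8)$. Choose a prime $p$ with $h<p<2h$, and put $d=p+1\le2h$. Let $\sigma_1,\sigma_2$ be the permutation matrices of $g_1,g_2$ acting on the $d$ points of the projective line over $\mathbb F_p$.

Take $\nu$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $h$. Pad them with ones to obtain $z_1,\dots,z_\nu\in\{\pm1\}^d$. Each $z_v$ takes each sign at least $d/4$ times, and any two differ in at least $d/4$ positions. Set
$$G_1=I_\nu\otimes\sigma_1,\qquad G_2=I_\nu\otimes\sigma_2,\qquad G_3=\bigoplus_v\operatorname{diag}(z_v).$$
These matrices are block diagonal, so they commute with $\mathcal D$.

Let $\rho=\max_r\|[X,G_r]\|$. Apply Fact 2 to the conjugation action in which $g_1,g_2$ act through $G_1,G_2$. It gives an invariant matrix $X'$ with $\|X-X'\|\le\kappa\rho$, and hence
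$$\|[X',G_3]\|\le(1+2\kappa)\rho .$$
The action on the projective line is 2-transitive. So each $d\times d$ block $X'_{uv}$ has one value on its diagonal and one value off its diagonal.

Entry $(i,j)$ of block $(u,v)$ of $[X',G_3]$ equals $(X'_{uv})_{ij}\,(z_v(j)-z_u(i))$. The squared factor is $4$ wherever the two signs differ.

- Off the diagonal, the signs differ in at least $d(d/4-1)\ge d(d-1)/8$ positions.
- On the diagonal, they differ in at least $d/4$ positions if $u\ne v$.

The only entries not covered are the diagonal entries of the diagonal blocks, which form a member of $\mathcal D$. Thus $\operatorname{dist}(X',\mathcal D)^2\le2\|[X',G_3]\|^2$, and $\operatorname{dist}(X,\mathcal D)=O(\rho)$. ∎

#### C.2.2 A Helper Lemma

Call a square matrix $V$ *circular* if $2V-I$ is unitary.

**Lemma 6 (Circular Matrices).** *A circular matrix satisfies $\|V\|_{\rm op}\le1$ and $V+V^*=2V^*V$. Every square matrix $V$ is within $\|V+V^*-2V^*V\|$ of a circular matrix.*

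*Proof.* With $U=2V-I$, we have $U^*U-I=-2(V+V^*-2V^*V)$. This gives the first statement. For the second, replace all singular values of $U$ by $1$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, this moves $U$ by at most $\|U^*U-I\|$, and it moves $V$ by half as much. ∎

#### C.2.3 Proof of Theorem 1

**YES graphs.** Fix a proper coloring. Let $E_i\in\mathcal D$ be the projection onto the coordinates of the vertices with color $i$. Put $D=\bigoplus_{\alpha,i}E_i$, which has rank $4\ell=n/3$.

For $i\ne j$ we have $E_iR_{\alpha\beta}E_j=R_{\alpha\beta}E_iE_j=0$. Properness gives $E_i(A\otimes I_d)E_i=0$. Hence $DWD=0$ and $D\Gamma D=D$. It follows that $\Pi=HDH$ is a projection of rank $n/3$. The matrix $K\Pi=H\Lambda DH$ is symmetric, so $K\Pi=\Pi K^\top$.

**NO graphs.** Suppose $\operatorname{def}(V)\le\delta\le1$. We construct a coloring with $O(\delta\nu)$ monochromatic edges. This is impossible for a NO graph once $\delta$ is below an absolute constant.

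*Step 1: Separate the twelve eigenspaces.* By Lemma 6, we may assume that $V$ is circular and has defect $O(\delta)$. Put $X=H^{-1}VH^{-1}$. Then $\|X\|_{\rm op}\le2$, and
$$[\Lambda,X]=H^{-1}(KV-VK^\top)H^{-1},\qquad X+X^*=2X^*\Gamma X,\qquad \operatorname{Tr}(X\Gamma)=\operatorname{Tr}V .$$
Let $D'$ be the block-diagonal part of $X$, so that $\|D'\|_{\rm op}\le2$. Distinct eigenvalues of $\Lambda$ differ by at least $1$, so $\|X-D'\|=O(\delta\sqrt n)$. Consequently,
$$\|D'+D'^*-2D'^*\Gamma D'\|=O(\delta\sqrt n),\qquad \operatorname{Re}\operatorname{Tr}(D'\Gamma)\ge4\ell-O(\delta n).$$

The diagonal blocks of $\Gamma$ are identities. By Lemma 6, each of the twelve blocks $D'_c$ is therefore within $O(\delta\sqrt n)$ of a circular matrix $D_c$. The off-diagonal blocks of the first estimate then give $\|D_c^*W_{cc'}D_{c'}\|=O(\delta\sqrt n)$.

Set $E_c=D_cD_c^*$. Then $0\preceq E_c\preceq I$ and $\operatorname{Tr}E_c=\operatorname{Re}\operatorname{Tr}D_c$. We obtain
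$$\|E_cW_{cc'}E_{c'}\|=O(\delta\sqrt n)\quad(c\ne c'),\qquad \sum_c\operatorname{Tr}E_c\ge4\ell-O(\delta n).\tag{4}$$

*Step 2: Each layer nearly sums to the identity.* Let $S_\alpha=\sum_iE_{\alpha,i}$. Since $R_{\alpha\alpha}=I$, estimate (4) gives $\operatorname{Tr}(E_{\alpha,i}E_{\alpha,j})=O(\delta n)$ for $i\ne j$. Together with $E_c^2\preceq E_c$, this yields $\operatorname{Tr}S_\alpha^2\le\operatorname{Tr}S_\alpha+O(\delta n)$. Hence
$$\sum_\alpha\|I-S_\alpha\|^2\le4\ell-\sum_\alpha\operatorname{Tr}S_\alpha+O(\delta n)=O(\delta n).$$

*Step 3: The layers agree and do not mix vertices.* Write $Y\approx Y'$ for $\|Y-Y'\|^2=O(\delta n)$. Step 2 and (4) give
$$E_{\alpha,i}R_{\alpha\beta}\approx E_{\alpha,i}R_{\alpha\beta}S_\beta\approx E_{\alpha,i}R_{\alpha\beta}E_{\beta,i}\approx S_\alpha R_{\alpha\beta}E_{\beta,i}\approx R_{\alpha\beta}E_{\beta,i}.$$
The links from layer $0$ show that $E_{\beta,i}\approx E_{0,i}$. The other three links then show that $[E_{0,i},G_r]\approx0$ for $r=1,2,3$.

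Let $\operatorname{diag}(x_i)\otimes I_d$ be the point of $\mathcal D$ nearest to $E_{0,i}$. Its value $x_i(v)$ is the normalized trace of a diagonal block of $E_{0,i}$, so it lies in $[0,1]$. By Lemma 2, $E_{\beta,i}\approx\operatorname{diag}(x_i)\otimes I_d$ for every $\beta$.

*Step 4: Round to a coloring.* We know that $S_0\approx I$ and $E_{0,i}(A\otimes I_d)E_{1,i}\approx0$. Substituting from Step 3 and dividing the squared norms by $d$ gives
$$\sum_v\Big(1-\sum_ix_i(v)\Big)^2=O(\delta\nu),\qquad \sum_i\ \sum_{\text{edges }uv}x_i(u)^2x_i(v)^2=O(\delta\nu).$$
Give each vertex $v$ a color that maximizes $x_i(v)$. Call $v$ bad if this maximum is below $1/4$.

A bad vertex contributes at least $1/16$ to the first sum, so $O(\delta\nu)$ edges touch a bad vertex. Every other monochromatic edge contributes at least $4^{-4}$ to the second sum. In total, $O(\delta\nu)$ edges are monochromatic. ∎

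### C.3 Proofs of Section 4: Joint Diagonalization

#### C.3.1 Proof of Lemma 3

Taking the trace of the upper-left block of $NN^*=N^*N$ gives $\|N_{12}\|=\|N_{21}\|$. Now apply the parallelogram law to $N_{12}-B$ and $B$. ∎

#### C.3.2 Proof of Theorem 2

Let $T$ be as in (2), with $M\ge21$. Implied constants do not depend on $M$. We prove two claims.

- **(a)** For a NO graph and large $M$, we have $\mathrm{ND}_{\mathbb C}(T)>\tau_0+M^{-3/2}n$.
- **(b)** For a YES graph, some real normal $N$ has $\|T-N\|^2\le\tau_0+O(M^{-2}n)$.

For a large constant $M$, the two bounds differ by a constant multiple of $n$. Since $\mathrm{ND}_{\mathbb C}\le\mathrm{ND}_{\mathbb R}$, the claims prove the statements about normal matrices.

**Proof of (a).** Let $N$ be a nearest complex normal matrix. In an orthonormal eigenbasis of $N$, optimality forces $N$ to be the diagonal part of $T$. Thus $\|N\|_{\rm op}\le\|T\|_{\rm op}\le3M$. Put $U=N_{21}^*/M=2V-I$ and $B=N_{12}/M$. Both have operator norm at most $3$.

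Suppose that $\|T-N\|^2\le\tau_0+M^{-3/2}n$. Since $|\operatorname{Tr}V|\le2n$ and $\mathcal E(N)\ge0$, identity (3) gives
$$\mathcal E(N)=O(n/M),\qquad \frac13-\frac{\operatorname{Re}\operatorname{Tr}V}n\le\frac1{4\sqrt M}.$$

The upper-right block of $NN^*=N^*N$, divided by $M$, reads
$$N_{11}U+BN_{22}^*=N_{11}^*B+UN_{22}.$$
Replace $N_{11}$ by $K$ and $N_{22}$ by $K^\top$, and then replace $B$ by $I$. Each replacement costs $O(\sqrt{\mathcal E(N)})$ in norm. Therefore
$$2\|KV-VK^\top\|=\|KU+K-K^\top-UK^\top\|=O(\sqrt{n/M}).$$

The lower-right block of the same equation, divided by $M^2$, reads
$$U^*U=B^*B+M^{-2}[N_{22}^*,N_{22}].$$
Here $\|B^*B-I\|\le4\|B-I\|=O(\sqrt n/M)$. Also $\|N_{22}\|=O(\sqrt n)$ and $\|N_{22}\|_{\rm op}\le3M$, so the last term has norm $O(\sqrt n/M)$. Hence
$$2\|V+V^*-2V^*V\|=\|U^*U-I\|=O(\sqrt n/M).$$

We have shown that $\operatorname{def}(V)=O(M^{-1/2})$. This contradicts Theorem 1 when $M$ is large.

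**Proof of (b).** Take $\Pi$ from Theorem 1, so that $\Pi^\perp K\Pi=0$ and $\Pi K\Pi$ is symmetric. Define
$$S=\Pi K\Pi+\tfrac12\Pi^\perp(K+K^\top)\Pi^\perp,\qquad Z=\Pi K\Pi^\perp-\Pi^\perp K^\top\Pi+\tfrac12\Pi^\perp(K-K^\top)\Pi^\perp .$$
Then $S$ is symmetric and commutes with $\Pi$, while $Z$ is skew-symmetric. Both have bounded operator norm, and
$$K=S+Z\Pi^\perp,\qquad K^\top=S-\Pi^\perp Z .$$
Put
$$N_0=\begin{pmatrix}0&I\\2\Pi-I&0\end{pmatrix},\qquad \Delta=\begin{pmatrix}S&0\\0&S\end{pmatrix},\qquad X=-\frac12\begin{pmatrix}0&Z\\Z&0\end{pmatrix}.$$
The matrix $N_0$ is orthogonal, and $\Delta$ is symmetric and commutes with it. So $MN_0+\Delta$ is normal. Since $X$ is skew-symmetric,
$$N=e^{X/M}(MN_0+\Delta)e^{-X/M}$$
is real and normal.

Direct multiplication gives $[X,N_0]=\operatorname{diag}(Z\Pi^\perp,-\Pi^\perp Z)$. Expanding the exponentials, we obtain
$$N=MN_0+\Delta+[X,N_0]+F=\begin{pmatrix}K&MI\\M(2\Pi-I)&K^\top\end{pmatrix}+F,\qquad \|F\|_{\rm op}=O(1/M).$$
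Thus $\mathcal E(N)=O(n/M^2)$ and $\operatorname{Tr}V=n/3+O(n/M^2)$. Claim (b) follows from (3).

**Passing to two real symmetric matrices.** Let $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ and write $Y^\#=JY^\top J$. This map is linear and reverses products. It fixes $T$, $N_0$ and $\Delta$, and it sends $X$ to $-X$. Hence it fixes the matrix $N$ from (b).

The matrix $\Omega=\frac{1+\mathrm i}2I+\frac{1-\mathrm i}2J$ is symmetric and unitary, with $\Omega^2=J$. If $Y^\#=Y$, then
$$(\Omega^*Y\Omega)^\top=\Omega JYJ\Omega^*=\Omega^*Y\Omega .$$
So $\Omega^*T\Omega=T_1+\mathrm iT_2$ and $\Omega^*N\Omega=N_1+\mathrm iN_2$, where all four matrices on the right are real symmetric. Normality of $N$ says that $N_1$ and $N_2$ commute. For a YES graph, it follows that $\mathrm{JD}(T_1,T_2)\le\|T-N\|^2$.

Conversely, every commuting symmetric pair gives a normal matrix, so $\mathrm{JD}(T_1,T_2)\ge\mathrm{ND}_{\mathbb C}(T)$ for every graph. The gap between (a) and (b) therefore holds for JD as well. ∎

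### C.4 Proofs of Section 5: Shared Subspaces

#### C.4.1 Proof of Lemma 4

For a projection $Q$ on $\mathbb R^n$, define $\psi(Q)=\|[Q,K]\|^2+\operatorname{Tr}(QL)$. Expanding in the blocks determined by $Q$ gives
$$\begin{aligned}
\|[Q,K]\|^2&=\|Q^\perp KQ\|^2+\|QKQ^\perp\|^2,\\
\operatorname{Tr}\big(Q(K^\top K-KK^\top)\big)&=\|Q^\perp KQ\|^2-\|QKQ^\perp\|^2,\\
\operatorname{Tr}\big(Q(2K^\top K-K^2-(K^\top)^2)\big)&=\|KQ-QK^\top\|^2-2\operatorname{Tr}(KQ^\perp KQ).
\end{aligned}$$
Therefore
$$\psi(Q)=2\|Q^\perp KQ\|^2+\theta\|KQ-QK^\top\|^2-2\theta\operatorname{Tr}(KQ^\perp KQ).\tag{5}$$

**YES graphs.** Let $Q$ be the projection from Theorem 1. Every term of (5) vanishes. The projection $\Pi=Q\oplus Q\oplus Q$ has rank $n$, and $g(\Pi)=\psi(Q)=0$.

**NO graphs.** Write $x=\|Q^\perp KQ\|$. The trace in (5) is at most $21\sqrt n\,x$, and $2x^2-42\theta\sqrt n\,x\ge-221\theta^2n$. If $\operatorname{rank}Q>(\frac13-\delta_0)n$, Theorem 1 forces $\|KQ-QK^\top\|^2\ge\delta_0^2n$. For such $Q$,
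$$\psi(Q)\ge(\theta\delta_0^2-221\theta^2)n=2\gamma_1n,\qquad\text{where }\gamma_1=\theta\delta_0^2/4.\tag{6}$$

Now suppose that a rank-$n$ projection has $g(\Pi)\le\gamma_1n$. Implied constants below do not depend on $\mu$. Since $|\operatorname{Tr}(\Pi_{00}L)|=O(n)$, both commutators in $g$ have norm $O(\sqrt n)$.

Let $\bar\Pi$ be the block-diagonal part of $\Pi$. The commutator with $A_1$ gives $\|\Pi-\bar\Pi\|=O(\sqrt n/\mu^2)$. As $\|A_2\|_{\rm op}=O(\mu)$, we have $\|[\Pi-\bar\Pi,A_2]\|=O(\sqrt n/\mu)$. Hence
$$\begin{aligned}
&\mu^2\|\Pi_{00}-\Pi_{11}\|^2+\mu^2\|\Pi_{00}-\Pi_{22}\|^2+\|\Pi_{11}K-K\Pi_{22}\|^2\\
&\qquad=\tfrac12\|[\bar\Pi,A_2]\|^2\le\tfrac12\|[\Pi,A_2]\|^2+O(n/\mu).
\end{aligned}\tag{7}$$
The right side is $O(n)$, so the three diagonal blocks are within $O(\sqrt n/\mu)$ of each other.

Next, $\Pi_{00}-\Pi_{00}^2=\Pi_{01}\Pi_{10}+\Pi_{02}\Pi_{20}$ has norm $O(\sqrt n/\mu^2)$. Round each eigenvalue $\lambda\in[0,1]$ of $\Pi_{00}$ to the nearer of $0$ and $1$, which moves it by at most $2\lambda(1-\lambda)$. The resulting projection $Q$ is within $O(\sqrt n/\mu)$ of all three diagonal blocks.

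Their traces sum to $n$, so $\operatorname{rank}Q\ge n/3-O(n/\mu)$. By (7),
$$\psi(Q)\le g(\Pi)+O(n/\mu)\le\gamma_1n+O(n/\mu).$$
For a large constant $\mu$, this contradicts (6). ∎

#### C.4.2 Proof of Lemma 5

The bracket in the statement equals $f_T(I\oplus\Pi)$, which gives the first inequality.

For the second, let $\widehat\Pi$ have rank $q+k$, and put $t=q-\operatorname{Tr}\widehat\Pi_{11}\ge0$. Its range meets $0\oplus\mathbb R^q$ in dimension at least $k$. Let $0\oplus\Pi$ project onto a $k$-dimensional subspace of that intersection. Then
$$\|\widehat\Pi-I\oplus\Pi\|^2=2(q+k)-2(q-t+k)=2t .$$
Since $0\preceq\widehat\Pi_{11}\preceq I$, we also have
$$\|\widehat\Pi_{11}\|^2\le q-t,\qquad \|\widehat\Pi_{21}\|^2=\operatorname{Tr}\big(\widehat\Pi_{11}-\widehat\Pi_{11}^2\big)\le t .$$

Define $h(\widehat\Pi)=\|\widehat\Pi(0\oplus A_1)\widehat\Pi\|^2+\|\widehat\Pi T_2\widehat\Pi\|^2$. This function does not involve $M$, and it is $O_C(\sqrt q)$-Lipschitz on projections. Expanding the term with $T_1$ gives
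$$\begin{aligned}
f_T(\widehat\Pi)&=M^2\|\widehat\Pi_{11}\|^2+2M\operatorname{Tr}\big(\widehat\Pi_{12}A_1\widehat\Pi_{21}\big)+h(\widehat\Pi)\\
&\le f_T(I\oplus\Pi)-(M^2-2MC)t+O_C(\sqrt{qt}).
\end{aligned}$$
For $M\ge4C$, the last two terms sum to at most $O_C(q/M^2)$, uniformly in $t\ge0$. ∎

#### C.4.3 Proof of Theorem 3

Take $A_1,A_2$ from Lemma 4. Let $\Sigma=A_1^\top A_1+A_2^\top A_2$ and $L_0=L\oplus0\oplus0$. Choose an absolute constant $c\ge2\|\Sigma+L_0\|_{\rm op}$, and let $B$ be the positive definite solution of
$$2B^2=cI-\Sigma-L_0 .$$
By Lemma 1, every rank-$n$ projection satisfies $f_A(\Pi)+2\operatorname{Tr}(\Pi B^2)=cn-g(\Pi)$.

Apply Lemma 5 with $q=3n$ and $k=n$. By Lemma 4, the maximum of $f_T$ over rank-$4n$ projections is

- at least $(3M^2+c)n$ for a YES graph;
- at most $(3M^2+c-\gamma_1)n+O(n/M^2)$ for a NO graph.

A large constant $M$ leaves a gap of $\gamma_1n/2$, and all operator norms are bounded by a constant.

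Taking $s=1$ proves the statement for two symmetric matrices. For $s=-1$, set $T=T_1+T_2$. Symmetric and skew-symmetric matrices are orthogonal, so
$$\|\widehat\Pi T\widehat\Pi\|^2=\|\widehat\Pi T_1\widehat\Pi\|^2+\|\widehat\Pi T_2\widehat\Pi\|^2$$
for every projection $\widehat\Pi$, including the identity. Thus $\mathrm{SS}_{4n}(T)=\mathrm{SS}_{4n}(T_1,T_2)$. ∎

### C.5 Proofs of Section 6: Consequences

#### C.5.1 Proof of Corollary 1

Take an instance from Theorem 2, with order $n$, norm bound $C$ and gap $\gamma n$. Put $C_a=I+\epsilon T_a$, where $\epsilon C\le\frac12$.

For $|x|\le\frac12$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. Apply this to the diagonal entries of $\epsilon\Phi^\top T_a\Phi$ and to the eigenvalues of $\epsilon T_a$. The linear terms cancel, and the quadratic terms leave the off-diagonal energy. The error bound is uniform in $\Phi$, so
$$\Big|\mathrm{CPC}(C_1,C_2)-\tfrac{\epsilon^2}2\,\mathrm{JD}(T_1,T_2)\Big|\le4\epsilon^3C^3n .$$
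Any constant $\epsilon\le\gamma/(32C^3)$ leaves a gap of at least $\epsilon^2\gamma n/4$. ∎

#### C.5.2 Proof of Corollary 2

Take an instance from Theorem 3, with $m\in\{1,2\}$ matrices of order $n$ and norm bound $C$. Set $\epsilon=1/(Cn)$ and
$$\widetilde T_a=\frac1{2n}\mathbf 1\mathbf 1^\top+\frac\epsilon2\begin{pmatrix}T_a&-T_a\\-T_a&T_a\end{pmatrix}.$$
Each $\widetilde T_a$ is doubly stochastic, and it is symmetric if $T_a$ is. In one common orthonormal basis, it equals $1\oplus\epsilon T_a\oplus0$. We claim that
$$\mathrm{SS}_k(T)-2mC^2\ \le\ \epsilon^{-2}\,\mathrm{SS}_{k+1}(\widetilde T)\ \le\ \mathrm{SS}_k(T).\tag{8}$$

For the upper bound, add the first basis vector to an optimal subspace for $T$.

For the lower bound, write a rank-$(k+1)$ projection as $\Pi=\Phi\Phi^\top+uu^\top$. Here $\Phi$ has $k$ orthonormal columns orthogonal to the first basis vector, and $u$ is a unit vector orthogonal to those columns. Let $\Phi_2$ be the middle block of $\Phi$. Then
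$$\begin{aligned}
\|\Pi\widetilde T_a\Pi\|^2&=\|\Phi^\top\widetilde T_a\Phi\|^2+\|\Phi^\top\widetilde T_au\|^2+\|u^\top\widetilde T_a\Phi\|^2+(u^\top\widetilde T_au)^2\\
&\le\epsilon^2\|\Phi_2^\top T_a\Phi_2\|^2+2\epsilon^2C^2+1 .
\end{aligned}$$
Choose a rank-$k$ projection $Q$ with $Q\Phi_2=\Phi_2$. Since $\|\Phi_2\|_{\rm op}\le1$, we have $\|\Phi_2^\top T_a\Phi_2\|\le\|QT_aQ\|$. Summing over $a$ and subtracting from $\sum_a\|\widetilde T_a\|^2=m+\epsilon^2\sum_a\|T_a\|^2$ proves (8).

The additive error in (8) is constant, while $\mathrm{SS}_k(T)=O(n)$ has a gap of order $n$. The multiplicative hardness therefore carries over. ∎
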